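\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathcal Z}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Gloc}{G_{\mathrm{loc}}}
\newcommand{\Cmem}{C_{\mathrm{mem}}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{OCO-S$^2$ Round by Round: A Short Proof of the Dynamic-Regret Bound
for Stateful Costs and Sparse Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the dynamic-regret theorem of Liu, Yang, and Lei for
\textsc{OCO-S$^2$}. In this problem, costs depend on the state of a stable
linear system, and the learner updates once per block using gradients from a
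random subset of clients. The original proof has nine steps and passes through
a truncated state trajectory and a comparator frozen on each block. Ours needs
neither object. It consists of one identity for the state, one expansion of a
squared distance, and a sum over rounds. It uses no earlier regret bound and
no assumption of smoothness or bounded heterogeneity. It also recovers the
explicit constants of the original analysis, apart from a start-up term that
is missing there and that we show to be necessary.
\end{abstract}

\section{Introduction}

In online convex optimization (OCO), the basic guarantee against a moving
comparator has a short proof. One expands the squared distance between the
gradient iterate and the comparator, and sums over rounds \citep{zinkevich}.

The \textsc{OCO-S$^2$} problem of \citet{liu} puts two obstacles in the way of
this argument. Each cost depends on all earlier decisions through a dynamical
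state. Moreover, the learner moves only once every $K$ rounds, while the
comparator may move in every round. Their main result, Theorem~5.2, bounds the
dynamic regret of a block gradient method in this setting.

The original proof introduces an intermediate object for each obstacle. A
truncated state is placed between the true state and the surrogate state used
by the algorithm, and is compared with each of them. A comparator frozen at
the start of each block is placed between the learner and the true comparator.
One must then bound its path length, the learner's regret against it, and its
own regret against the true comparator.

Both objects can be removed. The true state and the surrogate state are series
in the same powers of the system matrix, so we subtract them term by term. For
the blocks, let $h_t$ be the sum of the gradients of the current block that
precede round $t$. With decision $u_t$, comparator $v_t$, and step size
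$\eta$, we track
\[
\Phi_t=\|u_t-\eta h_t-v_t\|^2 .
\]
A server update only projects the point $u_t-\eta h_t$ onto the feasible set,
which cannot increase its distance to any comparator. Hence one inequality
holds in every round, whether or not a block ends there, and it telescopes
against the true comparator.

This paper makes the following contributions.
\begin{enumerate}
\item We prove the main theorem of \citet{liu}, for the same algorithm and all
parameter values, from a subset of their assumptions. The whole proof is
Appendix~\ref{app:proof}.
\item We obtain their explicit bound from the same proof, with one additive
correction, and show by example that the correction cannot be reduced. The
main theorem is unaffected by it.
\item We extend the theorem to environments that react to the learner's past
random choices.
\end{enumerate}

\section{Related Work}

\paragraph{Online convex optimization with memory.}
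\citet{anava} run an online method on the loss of a repeated decision and
charge the resulting error to the movement of the iterates. \citet{agarwal}
combine this idea with truncation to control linear systems, and \citet{zhao}
extend it to dynamic regret. \citet{kumar} treat unbounded memory without
truncation. Our Step~1 is a movement estimate of this familiar kind, and it
uses the same geometric sums as \citet{liu}. The difference from their proof
is that we apply it directly to the true state, once, for an arbitrary
decision sequence.

\paragraph{Sparse communication and delayed gradients.}
Freezing the comparator at the start of each block is also how \citet{wang}
analyze a blocked gradient method. For delayed feedback, \citet{wan} reindex
the comparator and bound the resulting drift in a separate lemma, while
\citet{qiu} reduce both delay and memory to movement costs. Those results
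concern other algorithms. The point $u_t-\eta h_t$ is a virtual iterate, an
idea we take from \citet{mania} and \citet{stich}, who use it in stochastic
optimization with a fixed minimizer. \citet{quanrud} similarly split a batch
of delayed gradients into single steps to bound static regret. Our Step~2 uses
this device with a projection and a moving comparator.

The techniques we use are therefore known, and our contribution is the shorter
route to the theorem. The only earlier proof that we know of is the original
one. A proof assembled from the control reduction of \citet{zhao} and the
block analysis of \citet{wang} would keep both intermediate objects.

\section{\textsc{OCO-S$^2$} Problem Setup}

The model and the algorithm are those of \citet{liu}.

\subsection{Notation}

Vector norms are Euclidean and matrix norms are operator norms. The path
length of $w=(w_1,\dots,w_T)$ is $P(w):=\sum_{t=2}^T\|w_t-w_{t-1}\|$. The
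projection $\Pi_\Z$ onto a nonempty closed convex set $\Z$ satisfies
\begin{equation}
\|\Pi_\Z(y)-z\|\le\|y-z\|\qquad\text{for all $y$ and all $z\in\Z$.}
\label{eq:proj}
\end{equation}

\subsection{Stateful Online Decision Model}

Decisions lie in $\Z\subset\mathbb R^{n_u}$. A sequence $w\in\Z^T$ and
external inputs $d_t$ generate states by $\chi_1=0$ and
$\chi_{t+1}=A\chi_t+Bw_t+Ed_t$. We set $w_t=0$ and $d_t=0$ for $t\le0$, so that
\begin{equation}
\chi_t(w)=\sum_{i\ge0}A^i(Bw_{t-1-i}+Ed_{t-1-i}).
\label{eq:state}
\end{equation}
Given stage costs $c_t$, the sequence incurs
$J_T(w):=\sum_{t=1}^Tc_t(\chi_t(w),w_t)$.

\subsection{Sparse Communication and Partial Participation}

For $K\in\{1,\dots,T\}$, the rounds are divided into blocks
$\mathcal I_b:=\{(b-1)K+1,\dots,\min(bK,T)\}$, where
$1\le b\le\lceil T/K\rceil$. At the end of block $b$, the server contacts a
set $S_b$ of $m$ out of $N$ clients.

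\subsection{Dynamic-Regret Metric}

Let $\mathcal C(V_T):=\{v\in\Z^T:P(v)\le V_T\}$. The dynamic regret of the
learner's sequence $u$ is
\[
\Reg_T(V_T):=J_T(u)-\inf_{v\in\mathcal C(V_T)}J_T(v).
\]
Costs and inputs are fixed in advance, as is implicit in the original proof,
and expectations are over the sets $S_b$. Appendix~\ref{app:adaptive} allows
the costs and inputs to be chosen adaptively.

\subsection{Finite-Memory Surrogate Losses}

For an integer memory length $H\ge0$ and a decision $z\in\Z$, the surrogate
state and the surrogate loss are
\begin{equation}
\bar\chi_t(z):=\sum_{0\le i<H}A^i(Bz+Ed_{t-1-i}),
\qquad
f_t(z):=c_t(\bar\chi_t(z),z).
\label{eq:surrogate}
\end{equation}

\subsection{Analysis Assumptions}

\begin{assumption}[Bounded decisions and inputs]
\label{ass:first}
The set $\Z$ is nonempty, convex, and compact, with diameter $D$ and
$R:=\max_{z\in\Z}\|z\|$. The inputs satisfy $\|d_t\|\le D_d$.
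\end{assumption}

\begin{assumption}[Fading memory]
For some $C_A\ge1$ and $\rho\in(0,1)$, we have $\|A^i\|\le C_A\rho^i$ for all
$i\ge0$.
\end{assumption}

\begin{assumption}[Partial participation]
\label{ass:sampling}
Given the history $\mathcal F_b$ just before it is drawn, $S_b$ is uniform
among the $m$-element subsets of $\{1,\dots,N\}$.
\end{assumption}

\begin{assumption}[Local surrogates]
We have $f_t=\frac1N\sum_{i=1}^Nc_{i,t}$, where the $c_{i,t}$ are convex and
differentiable on $\Z$. On $\Z$, $\|\nabla c_{i,t}\|\le\Gloc$ and
$\|\nabla f_t\|\le G_\beta$.
\end{assumption}

\begin{assumption}[State-Lipschitz cost]
\label{ass:last}
For every $t$ and $z\in\Z$, the function $c_t(\cdot,z)$ is $L_\chi$-Lipschitz
on a set containing all states \eqref{eq:state} and all surrogate states
\eqref{eq:surrogate}.
\end{assumption}

\citet{liu} also assume that the local gradients are Lipschitz and have
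bounded heterogeneity. Our proof uses neither condition.

\section{Algorithm}

The method \textsc{OCO-S$^2$-OGD} starts from $\bar u_1\in\Z$ and has a step
size $\eta>0$, written $\eta_B$ by \citet{liu}. Throughout block $b$ it plays
$u_t=\bar u_b$. It then draws $S_b$ and sets
\begin{equation}
\bar u_{b+1}=\Pi_\Z\Bigl(\bar u_b-\eta\sum_{t\in\mathcal I_b}g_t\Bigr),
\qquad
g_t:=\frac1m\sum_{i\in S_b}\nabla c_{i,t}(u_t).
\label{eq:update}
\end{equation}
Each contacted client receives one vector and returns one vector, so
$2mn_u\lceil T/K\rceil$ scalars are exchanged in total. By
Assumption~\ref{ass:sampling}, each client is contacted with conditional
probability $m/N$. Hence, for $t\in\mathcal I_b$,
\begin{equation}
\E[g_t\mid\mathcal F_b]=\nabla f_t(u_t),\qquad\|g_t\|\le\Gloc.
\label{eq:unbiased}
\end{equation}

\section{Main Results}

The following statement is Theorem~5.2 of \citet{liu}.

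\begin{theorem}[Dynamic regret for the incurred cost]
\label{thm:main}
Under Assumptions~\ref{ass:first}--\ref{ass:last}, there are constants
$C_0,\dots,C_5>0$, not depending on $T$, $K$, $H$, $V_T$, or $\eta$, for which
\textsc{OCO-S$^2$-OGD} satisfies
\begin{equation}
\E[\Reg_T(V_T)]\le
\frac{C_0+C_1V_T}{\eta}+C_2\eta KT+C_3KV_T+C_4V_T+C_5T\rho^H.
\label{eq:main}
\end{equation}
With $\eta=1/\sqrt{KT}$ and $H=\lceil\log T/|\log\rho|\rceil$,
\begin{equation}
\E[\Reg_T(V_T)]\le(C_0+C_2+C_1V_T)\sqrt{KT}+C_3KV_T+C_4V_T+C_5.
\label{eq:tuned}
\end{equation}
If also $K=\lceil\sqrt T\rceil$, then $O(\sqrt T)$ scalars are exchanged and
\begin{equation}
\E[\Reg_T(V_T)]\le(C_0+C_2+C_1V_T)T^{3/4}+C_3V_TT^{1/2}+C_4V_T+C_5.
\label{eq:sqrt}
\end{equation}
\end{theorem}

\paragraph{Discussion and comparison of the proofs.}
Appendix~\ref{app:proof} proves a version with explicit constants in three
steps. Step~1 compares incurred and surrogate costs, Step~2 bounds the change
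of $\Phi_t$ in one round, and Step~3 sums. The table shows what becomes of
each part of the original proof.

\begin{center}
\small
\begin{tabular}{lll}
\toprule
Original steps & Purpose & In this paper\\
\midrule
1, 2 & Bound the states, then truncate them & Tail of the series in Step 1\\
3 & Compare truncated and surrogate states & Step 1, on the true state\\
4, 5 & Path length and regret of the frozen comparator & Not needed\\
6 & Smoothness of block losses (also unused there) & Not needed\\
7 & Mean and variance of block gradients & Only \eqref{eq:unbiased}\\
8, 9 & Block descent, comparator switching, summation & Steps 2 and 3\\
\bottomrule
\end{tabular}
\end{center}

The shorter argument also controls the constants. Appendix~\ref{app:constants}
shows that it keeps the original dependence on $m$ and on the heterogeneity of
the clients. It reduces the charge for the learner's movement by a factor of
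$2K$.

Our explicit bound has one additional term, which does not grow with $T$. It
arises because the system starts from rest, whereas the surrogate state
behaves as if the first decision had already been applied for $H$ rounds.
Appendix~\ref{app:startup} shows that the explicit bounds (A.1)--(A.3) in the
supplement of \citet{liu} can fail without this term. In
Theorem~\ref{thm:main} it is absorbed into $C_0$ and $C_2$.

\section{Conclusion}

The dynamic-regret theorem for \textsc{OCO-S$^2$-OGD} follows from a
term-by-term comparison of two states and a single telescoping sum. Once the
pending gradients are included in the potential, the learner and the
comparator can be analyzed on the same time scale. We have not treated the
separate prediction-augmented algorithm of \citet{liu}.

\begin{thebibliography}{99}
\small

\bibitem[Agarwal et~al.(2019)]{agarwal}
Agarwal, N.; Bullins, B.; Hazan, E.; Kakade, S.~M.; and Singh, K. 2019.
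Online Control with Adversarial Disturbances. In \emph{ICML}. arXiv:1902.08721.

\bibitem[Anava et~al.(2015)]{anava}
Anava, O.; Hazan, E.; and Mannor, S. 2015.
Online Learning for Adversaries with Memory: Price of Past Mistakes. In
\emph{NeurIPS}.

\bibitem[Kumar et~al.(2022)]{kumar}
Kumar, R.; Dean, S.; and Kleinberg, R. 2022.
Online Convex Optimization with Unbounded Memory. arXiv:2210.09903.

\bibitem[Liu et~al.(2026)]{liu}
Liu, Y.; Yang, L.; and Lei, S. 2026.
OCO-S$^2$: Online Convex Optimization with Stateful Costs and Sparse
Communication. arXiv:2605.16047.

\bibitem[Mania et~al.(2017)]{mania}
Mania, H.; Pan, X.; Papailiopoulos, D.; Recht, B.; Ramchandran, K.; and
Jordan, M.~I. 2017.
Perturbed Iterate Analysis for Asynchronous Stochastic Optimization.
\emph{SIAM Journal on Optimization}, 27(4).

\bibitem[Nemirovski et~al.(2009)]{nemirovski}
Nemirovski, A.; Juditsky, A.; Lan, G.; and Shapiro, A. 2009.
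Robust Stochastic Approximation Approach to Stochastic Programming.
\emph{SIAM Journal on Optimization}, 19(4).

\bibitem[Qiu et~al.(2026)]{qiu}
Qiu, H.; Jacobsen, A.; Esposito, E.; and Zhang, M. 2026.
Parameter-free Dynamic Regret: Time-varying Movement Costs, Delayed Feedback,
and Memory. arXiv:2602.06902.

\bibitem[Quanrud and Khashabi(2015)]{quanrud}
Quanrud, K.; and Khashabi, D. 2015.
Online Learning with Adversarial Delays. In \emph{NeurIPS}.

\bibitem[Stich and Karimireddy(2019)]{stich}
Stich, S.~U.; and Karimireddy, S.~P. 2019.
The Error-Feedback Framework: Better Rates for SGD with Delayed Gradients and
Compressed Updates. arXiv:1909.05350.

\bibitem[Wan et~al.(2023)]{wan}
Wan, Y.; Yao, C.; Ma, Y.; Song, M.; and Zhang, L. 2023.
Non-stationary Delayed Online Convex Optimization: From Full-information to
Bandit Setting. arXiv:2305.12131.

\bibitem[Wang et~al.(2023)]{wang}
Wang, Y.; et~al. 2023.
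Non-stationary Projection-free Online Learning with Dynamic and Adaptive
Regret Guarantees. arXiv:2305.11726.

\bibitem[Zhao et~al.(2021)]{zhao}
Zhao, P.; Yan, Y.-H.; Wang, Y.-X.; and Zhou, Z.-H. 2021.
Non-stationary Online Learning with Memory and Non-stochastic Control.
arXiv:2102.03758.

\bibitem[Zinkevich(2003)]{zinkevich}
Zinkevich, M. 2003.
Online Convex Programming and Generalized Infinitesimal Gradient Ascent. In
\emph{ICML}, 928--936.

\end{thebibliography}

\appendix

\section{Formal Statement and Proof of the Dynamic-Regret Theorem}
\label{app:proof}

\begin{theorem}[Explicit bound]
\label{thm:formal}
Let Assumptions~\ref{ass:first}--\ref{ass:last} hold, and put
\[
\Cmem:=\frac{C_A\|B\|}{(1-\rho)^2},
\qquad
D_\chi:=\frac{C_A(\|B\|R+\|E\|D_d)}{1-\rho}.
\]
Let $\Gamma$ satisfy $\E\|g_t\|^2\le\Gamma^2$ for all $t$; one may always take
$\Gamma=\Gloc$. Then
\begin{equation}
\begin{aligned}
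\E[\Reg_T(V_T)]\le{}&
\frac{D^2+2DV_T}{2\eta}+G_\beta KV_T+\eta KT\Gamma^2\\
&+L_\chi\Cmem(2R+\eta T\Gloc+V_T)+2L_\chi D_\chi T\rho^H .
\end{aligned}
\label{eq:formal}
\end{equation}
\end{theorem}

\begin{proof}
Since $J_T(v)$ is not random, it suffices to bound $\E[J_T(u)-J_T(v)]$ for
each fixed $v\in\mathcal C(V_T)$.

\paragraph{Step 1: Subtracting the two states.}
For any $w\in\Z^T$, equations \eqref{eq:state} and \eqref{eq:surrogate} give
\[
\chi_t(w)-\bar\chi_t(w_t)
=\sum_{0\le i<H}A^iB(w_{t-1-i}-w_t)
+\sum_{i\ge H}A^i(Bw_{t-1-i}+Ed_{t-1-i}).
\]
The second sum has norm at most $D_\chi\rho^H$. In the first, $w_t-w_{t-1-i}$
is a sum of $i+1$ consecutive increments of $w$, and each increment occurs for
at most $i+1$ values of $t$. Counting also the increment from $w_0=0$ to
$w_1$, we get $\sum_{t=1}^T\|w_t-w_{t-1-i}\|\le(i+1)(R+P(w))$. Since
$\sum_{i\ge0}(i+1)\rho^i=(1-\rho)^{-2}$, Assumption~\ref{ass:last} yields
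\begin{equation}
\Bigl|J_T(w)-\sum_{t=1}^Tf_t(w_t)\Bigr|
\le L_\chi\Cmem\bigl(R+P(w)\bigr)+L_\chi D_\chi T\rho^H .
\label{eq:gap}
\end{equation}

\paragraph{Step 2: Expanding one square.}
For $t\in\mathcal I_b$, define
\[
h_t:=\sum_{s\in\mathcal I_b,\ s<t}g_s,
\qquad
\Phi_t:=\|u_t-\eta h_t-v_t\|^2,
\qquad
\delta_t:=v_{t+1}-v_t .
\]
To define $\delta_T$ and $\Phi_{T+1}$, take $v_{T+1}:=v_T$ and $h_{T+1}:=0$,
and let $u_{T+1}$ be the result of the last update. By \eqref{eq:update}, the
point $u_{t+1}-\eta h_{t+1}$ is the projection of $u_t-\eta(h_t+g_t)$ if a
block ends at $t$, and is equal to $u_t-\eta(h_t+g_t)$ otherwise. In both
cases, by \eqref{eq:proj},
\begin{align*}
\Phi_{t+1}-\Phi_t
&\le\|(u_t-v_{t+1})-\eta(h_t+g_t)\|^2-\|(u_t-v_t)-\eta h_t\|^2\\
&=\bigl(\|u_t-v_{t+1}\|^2-\|u_t-v_t\|^2\bigr)-2\eta\ip{g_t}{u_t-v_t}\\
&\qquad+2\eta\ip{h_t+g_t}{\delta_t}+\eta^2\ip{2h_t+g_t}{g_t}.
\end{align*}
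The first bracket is at most $2D\|\delta_t\|$, because the two distances are
at most $D$ and differ by at most $\|\delta_t\|$. Therefore
\begin{equation}
\ip{g_t}{u_t-v_t}\le
\frac{\Phi_t-\Phi_{t+1}+2D\|\delta_t\|}{2\eta}
+\ip{h_t+g_t}{\delta_t}+\eta\ip{h_t+\tfrac12g_t}{g_t}.
\label{eq:round}
\end{equation}

\paragraph{Step 3: Summing over rounds.}
Take expectations in \eqref{eq:round}. By \eqref{eq:unbiased} and convexity,
the left side becomes
$\E\ip{\nabla f_t(u_t)}{u_t-v_t}\ge\E[f_t(u_t)-f_t(v_t)]$. On the right,
$h_t$ is a sum of at most $K-1$ gradients and $\delta_t$ is not random. Also
$\|\E g_s\|\le G_\beta$ by \eqref{eq:unbiased}, and
$\E\ip{g_s}{g_t}\le\Gamma^2$ by Cauchy--Schwarz. So the last two terms have
expectations at most $KG_\beta\|\delta_t\|$ and $\eta K\Gamma^2$. Summing over
$t$, with $\Phi_1\le D^2$, $\Phi_{T+1}\ge0$, and $\sum_t\|\delta_t\|\le V_T$,
gives
\[
\E\sum_{t=1}^T\bigl[f_t(u_t)-f_t(v_t)\bigr]
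\le\frac{D^2+2DV_T}{2\eta}+G_\beta KV_T+\eta KT\Gamma^2 .
\]
Finally, \eqref{eq:proj} and \eqref{eq:update} give
$P(u)\le\eta\sum_t\|g_t\|\le\eta T\Gloc$. Adding \eqref{eq:gap} for $w=u$ and
for $w=v$ proves \eqref{eq:formal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In \eqref{eq:formal}, take $\Gamma=\Gloc$ and use $K\ge1$ and
$2\le1/\eta+\eta KT$. This gives \eqref{eq:main} with
\begin{gather*}
C_0=\tfrac12D^2+L_\chi\Cmem R,\qquad C_1=D,\qquad
C_2=\Gloc^2+L_\chi\Cmem(R+\Gloc),\\
C_3=G_\beta,\qquad C_4=L_\chi\Cmem,\qquad C_5=2L_\chi D_\chi .
\end{gather*}
The stated choice of $H$ has $T\rho^H\le1$, so \eqref{eq:tuned} follows. Now
replace each $C_j$ by $2C_j+1$. The constants become positive, and
\eqref{eq:sqrt} holds as well because $\lceil\sqrt T\rceil\le2\sqrt T$. For
this $K$, the number of scalars is $2mn_u\lceil T/K\rceil=O(\sqrt T)$.
\end{proof}

\section{Additional Proofs}

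Nothing in this appendix is needed for Theorems~\ref{thm:main}
and~\ref{thm:formal}.

\subsection{Recovering the Original Constants}
\label{app:constants}

Suppose, as \citet{liu} do, that
$\frac1N\sum_i\|\nabla c_{i,t}-\nabla f_t\|^2\le\sigma_{\mathrm{het}}^2$ on
$\Z$. Then we may take
\begin{equation}
\Gamma^2=G_\beta^2+\frac{N-m}{m(N-1)}\,\sigma_{\mathrm{het}}^2,
\label{eq:gamma}
\end{equation}
where the fraction is read as zero if $N=1$. That case is immediate. For
$N\ge2$, the vectors $a_i:=\nabla c_{i,t}(u_t)-\nabla f_t(u_t)$ sum to zero,
so $\sum_{i\ne j}\ip{a_i}{a_j}=-\sum_i\|a_i\|^2$. Weighting each term by the
probability that its clients are contacted gives
\[
\E\bigl[\|g_t-\nabla f_t(u_t)\|^2\bigm|\mathcal F_b\bigr]
=\frac1{m^2}\Bigl(\frac mN-\frac{m(m-1)}{N(N-1)}\Bigr)\sum_i\|a_i\|^2
\le\frac{N-m}{m(N-1)}\,\sigma_{\mathrm{het}}^2 .
\]
Adding $\|\nabla f_t(u_t)\|^2\le G_\beta^2$ proves the claim.

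With $\Gamma$ as in \eqref{eq:gamma} and
$\Lambda:=\frac12\Gamma^2+L_\chi\Cmem\Gloc$, the bound (A.1) of \citet{liu} is
\[
U:=\frac{D^2+2DV_T}{2\eta}+2\eta KT\Lambda
+(G_\beta K+L_\chi\Cmem)V_T+2L_\chi C_AD_\chi T\rho^H .
\]
Comparing this with \eqref{eq:formal} term by term, and using $C_A\ge1$, we get
\[
\E[\Reg_T(V_T)]\le U+L_\chi\Cmem\bigl(2R-(2K-1)\eta T\Gloc\bigr).
\]
Thus (A.1) holds as stated whenever $(2K-1)\eta T\Gloc\ge2R$, and it always
holds after adding $2L_\chi\Cmem R$. The same applies to (A.2) and (A.3),
which result from substituting $\eta=D/(2\sqrt{KT\Lambda})$ and $T\rho^H\le1$.

\subsection{Necessity of the Start-Up Term}
\label{app:startup}

Take a scalar system with $A=\rho$, $B=1$, $E=0$, $\Z=[-1,1]$, $N=m=1$, and
$V_T=0$, and let
\[
c_t(\chi,z)=\chi-\frac{1-\rho^H}{1-\rho}\,z .
\]
Here $C_A=L_\chi=R=1$, $\Cmem=(1-\rho)^{-2}$, and $D_\chi=(1-\rho)^{-1}$.
Every $f_t$ is identically zero. Hence all assumptions of \citet{liu} hold
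with $\sigma_{\mathrm{het}}=0$ and $\Gloc=G_\beta=\varepsilon$, for any
$\varepsilon>0$.

The constant sequence with value $z$ has states $z(1-\rho^{t-1})/(1-\rho)$ and
total cost $-\theta z$, where
\[
\theta:=\frac{1-\rho^T}{(1-\rho)^2}-\frac{T\rho^H}{1-\rho}.
\]
A learner started at $-1$ never moves, so $\Reg_T(0)\ge2\theta$. On the other
hand, with $\eta=D/(2\sqrt{KT\Lambda})$, we have $U\to2T\rho^H/(1-\rho)$ as
$\varepsilon\to0$. Take $T$ large, then $H$ large, then $\varepsilon$ small.
The difference $2\theta-U$ then comes arbitrarily close to
$2(1-\rho)^{-2}=2L_\chi\Cmem R$. So no smaller multiple of $L_\chi\Cmem R$
repairs (A.1).

The tuned bounds fail on the same example. For $\rho=3/4$, $T\ge4$, and
$T\rho^H\le1$, the regret exceeds $13$, while the right sides of (A.2) and
(A.3) tend to $2L_\chi C_AD_\chi=8$. The cause is that Step~3 of the original
proof does not count the increment from the padded value $0$ to the first
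decision.

\subsection{Adaptive Environments}
\label{app:adaptive}

Now let the costs and inputs in block $b$ depend on $S_1,\dots,S_{b-1}$, and
evaluate regret on the realized costs and inputs. The best comparator is then
random. We show that Theorem~\ref{thm:main} still holds, using the
auxiliary-sequence idea of \citet{nemirovski}.

Step~2 is deterministic and applies to any vectors fed to the update
\eqref{eq:update}. If their norms are at most $G$, summing \eqref{eq:round}
gives, for all $v\in\mathcal C(V_T)$ at once,
\[
\sum_t\ip{g_t}{u_t-v_t}\le Q(G):=\frac{D^2+2DV_T}{2\eta}+GKV_T+\eta KTG^2 .
\]
Put $\xi_t:=\nabla f_t(u_t)-g_t$, so that $\|\xi_t\|\le2\Gloc$. Let $z_t$ be
the decisions that the update produces from $\bar u_1$ when it is fed $\xi_t$
in place of $g_t$. Convexity and two uses of the last inequality give
\[
\sum_t\bigl[f_t(u_t)-f_t(v_t)\bigr]
\le\sum_t\ip{g_t+\xi_t}{u_t-v_t}
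\le Q(\Gloc)+Q(2\Gloc)+\sum_t\ip{\xi_t}{u_t-z_t}.
\]
The last sum does not involve $v$. It has mean zero by \eqref{eq:unbiased},
because $u_t$ and $z_t$ are $\mathcal F_b$-measurable for $t\in\mathcal I_b$.
The bounds \eqref{eq:gap} and $P(u)\le\eta T\Gloc$ hold for every outcome. We
may therefore take the supremum over $v$ first and the expectation second.
This gives \eqref{eq:formal} with its first three terms replaced by
$Q(\Gloc)+Q(2\Gloc)$, and Theorem~\ref{thm:main} follows as before, with
adjusted constants.

\end{document}
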